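# A Short Convergence Proof for Strongly Convex Multi-period Simulation Optimization with Streaming Input Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Shanbhag and Song showed that two stochastic approximation schemes, **ReSA** and **WaSA**, attain expected sub-optimality $O(N_k^{-1})$ when a simulator's parameters are re-estimated in period $k$ from $N_k$ observations. The objective is smooth and strongly convex on a compact convex set, its optimum is interior, and the parameter estimates have mean squared error $O(N_k^{-1})$. Gradients are estimated either without bias and with bounded variance, or by simultaneous perturbation, with noise and derivative bounds that cover the perturbed points. We derive all four rate theorems, with their constants, from one elementary induction, and we recover the accompanying cost bounds. The induction treats parameter error as gradient bias and passes unchanged from one period to the next. It also gives a bound that is uniform in the warm-start exponent, including the previously excluded endpoint, and it covers regularized **ReSA**.

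**Key Words and Phrases:** multi-period stochastic approximation, streaming input data, warm start, biased gradients

## 1 INTRODUCTION

We study the minimization of an expected simulation output $f(\mathbf x,\boldsymbol\theta^*)$ whose input parameter $\boldsymbol\theta^*$ is unknown. By period $k$, the decision-maker has $N_k$ observations and an estimate $\boldsymbol\theta_k$. She runs stochastic approximation (SA) on the simulator at $\boldsymbol\theta_k$ and implements the resulting decision $\mathbf x_k$.

He, Shanbhag and Song [2] proposed two schemes for this task. In each, the stepsize is proportional to $1/\tau$, where $\tau$ is a counter that we call the *clock*. During period $k$ the clock advances to about $N_k^{1/p}$, with $p$ determined by the gradient estimator. At the next period, **ReSA** sets the clock back to $1$, while **WaSA** sets it back only to $N_k^\lambda$, for some $\lambda<1/p$. Under strong convexity and the regularity assumptions recalled below, both have expected sub-optimality $O(N_k^{-1})$, and **WaSA** is much cheaper when $\lambda$ is near $1/p$.

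Our proof maintains a single assertion for **WaSA**:

> At clock value $\tau$, the mean squared distance to the true optimum is at most a fixed constant times $\tau^{-p}$.

An SA step preserves this assertion if its squared gradient bias is $O(\tau^{-p})$. Simulating at $\boldsymbol\theta_k$ adds a mean squared bias of order $1/N_k$, which is small enough because $\tau^p\le N_k$ throughout a warm-started period. A change of period also preserves the assertion, since the iterate stays put and setting the clock back only weakens the claim.

### 1.1 Literature review

The analysis in [2], which follows the preliminary study [7], is organized around the minimizers $\mathbf x_k^*$ of $f(\cdot,\boldsymbol\theta_k)$. Its Lemma 3.1 splits the sub-optimality into an optimization error relative to $\mathbf x_k^*$ and a sensitivity term. Its Lemmas 4.2 and 5.2 bound the optimization error within a period, one for each gradient estimator. The **WaSA** theorems further involve an auxiliary sequence $\{Q_k'\}$ whose convergence must be established, and which is reported to diverge at $\lambda=1$ in the unbiased case. We know of no other proof of these theorems. Our numbering and comparison refer to the main text of the manuscript of [2]; we have not seen its supplement.

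The ingredients of a single step are not new. The closest precedent is Jiang and Shanbhag [3], who take one SA step per parameter update, measure distance to the true optimum, and absorb the parameter error by Young's inequality. Liu, Lin and Zhou [4] also view estimation error as gradient bias, in a Bayesian setting. Recursions of the type we solve go back to Chung [1], and solving them by induction is familiar from Nemirovski et al. [5]. Controlling the first iterates by strong convexity and a gradient bound appears in Rakhlin, Shamir and Sridharan [6]. The bias calculation for simultaneous perturbation (SP) is due to Spall [8].

**Gaps.** An analysis centered at $\mathbf x_k^*$ must account for a moving target at each change of period. Moreover, the cost bounds for **WaSA** in [2] choose $\lambda$ as a function of the horizon, while its error bounds deteriorate as $\lambda$ approaches $1/p$.

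### 1.2 Contributions

(i) We prove the main theorems of [2] (Theorems 4.3, 4.4, 5.3 and 5.4) by one lemma, a moment calculation and a count of steps. The new point is that the induction hypothesis survives a change of period. The minimizers $\mathbf x_k^*$, their sensitivity to $\boldsymbol\theta_k$, and a separate convergence argument for $\{Q_k'\}$ are all unnecessary. No result of [2] is used. For SP, we read the derivative bounds as covering the perturbed points (Section 5.1).

(ii) Under the same assumptions, we obtain a bound for **WaSA** whose constant does not depend on $\lambda\in(0,1/p]$. The choice $\lambda=1/p$ therefore gives both the $O(N_k^{-1})$ rate and the reduced cost at every horizon.

(iii) The same lemma proves Theorems 6.2 and 6.3 of [2] on regularized **ReSA**. It shows that $\lceil N_k^{3/(2p)}\rceil$ steps per period suffice in place of $\lceil N_k^{2/p}\rceil$.

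Section 2 describes the algorithms and Section 3 states the general result. Sections 4–6 specialize it, and Section 7 concludes. Complete proofs are in the Supplementary Material (SM) that follows the references.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for projection onto $\mathcal X$, and $\nabla$ for the gradient in $\mathbf x$.

## 2 PROBLEM AND ALGORITHM DESCRIPTION

### 2.1 Problem statement

Let $f(\mathbf x,\boldsymbol\theta)=\mathbb E_\omega[F(\mathbf x,\boldsymbol\theta,\omega)]$, where $\omega$ denotes the simulator's random numbers. Let $\mathbf x^*$ minimize $f(\cdot,\boldsymbol\theta^*)$ over $\mathcal X\subset\mathbb R^d$. The cumulative sample sizes $N_1<N_2<\cdots$ are given positive integers. The parameter $\boldsymbol\theta^*$ and its estimates lie in a compact set $\Theta$, and

$$\mathbb E\|\boldsymbol\theta_k-\boldsymbol\theta^*\|^2\le U/N_k\qquad(k\ge1).\tag{1}$$

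As $\Theta$ is bounded, the existence of such a $U$ is equivalent to the $O(N_k^{-1})$ requirement in [2]. We wish to bound

$$\mathrm{gap}_k\triangleq\mathbb E[f(\mathbf x_k,\boldsymbol\theta^*)-f(\mathbf x^*,\boldsymbol\theta^*)].$$

### 2.2 Algorithm definition

Fix $p\in[2/3,1]$ and a possibly random $\mathbf x_0\in\mathcal X$. Period $k$ has a gain $\gamma_k$, an initial clock value $a_k\ge1$, and a length $M_k$. Starting at $\mathbf x_{k,1}=\mathbf x_{k-1}$, it computes

$$\mathbf x_{k,j+1}=\Pi_{\mathcal X}\Big[\mathbf x_{k,j}-\frac{\gamma_k}{\tau_{k,j}}G_{k,j}\Big],\qquad\tau_{k,j}=a_k+j-1,\qquad j=1,\dots,M_k,\tag{2}$$

and returns $\mathbf x_k=\mathbf x_{k,M_k+1}$. Here $G_{k,j}$ estimates $\nabla f(\mathbf x_{k,j},\boldsymbol\theta_k)$ from fresh random numbers. The two schemes of [2] are as follows.

- **ReSA** uses $\gamma_k=\gamma_0$, $a_k=1$ and $M_k=\lceil N_k^{1/p}\rceil$.
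- **WaSA** agrees with **ReSA** for $k=1$. For $k\ge2$ it uses $\gamma_k=\tilde\gamma_0$, $a_k=N_{k-1}^\lambda$ and $M_k=\lceil N_k^{1/p}-a_k\rceil$.

We allow $0<\lambda\le1/p$. Both schemes satisfy $(a_k+M_k)^p\ge N_k$. For $k\ge2$, **WaSA** also satisfies

$$a_k^p\le N_{k-1}\qquad\text{and}\qquad\tau_{k,j}^p\le N_k\quad(1\le j\le M_k).\tag{3}$$

## 3 OVERVIEW OF MAIN RESULTS

We use the assumptions of [2], with the same numbering.

**Assumption 1.** *The set $\mathcal X$ is nonempty and convex. Each $f(\cdot,\boldsymbol\theta)$, $\boldsymbol\theta\in\Theta$, is $C^1$ and $\mu$-strongly convex on a neighborhood of $\mathcal X$.*

**Assumption 2.** *On $\mathcal X\times\Theta$, the gradient $\nabla f$ is $L_{\mathcal X}$-Lipschitz in $\mathbf x$ and $L_\Theta$-Lipschitz in $\boldsymbol\theta$, with $L_{\mathcal X},L_\Theta>0$.*

**Assumption 3.** *The point $\mathbf x^*$ lies in the interior of $\mathcal X$.*

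**Assumption 4.** *The set $\mathcal X$ is compact, and $\|\nabla f\|\le C_{\mathcal X}$ on $\mathcal X\times\Theta$.*

The gradient estimator enters only through two moment bounds. Write $\mathbb E_{k,j}$ for expectation given $(\mathbf x_{k,j},\boldsymbol\theta_k)$.

**Definition 3.1.** Period $k$ is *admissible*, with constants $P\ge0$, $B_k\ge0$ and $V_k\ge C_{\mathcal X}^2$, if $\mu\gamma_k\ge p$ and, almost surely for all $j\le M_k$,

$$\|\mathbb E_{k,j}G_{k,j}-\nabla f(\mathbf x_{k,j},\boldsymbol\theta^*)\|\le\delta_k+B_k\tau_{k,j}^{-p/2},\qquad\mathbb E_{k,j}\|G_{k,j}\|^2\le V_k\tau_{k,j}^{1-p},\tag{4}$$

where $\delta_k\ge0$ is a random variable with $\mathbb E\delta_k^2\le\mu^2P/N_k$. We then set

$$Q_k\triangleq2\gamma_kV_k/\mu+6B_k^2/\mu^2 .$$

For **ReSA** and **WaSA** we always take

$$\delta_k=L_\Theta\|\boldsymbol\theta_k-\boldsymbol\theta^*\|,\qquad P=L_\Theta^2U/\mu^2 .$$

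By (1) and Assumption 2, the term $B_k\tau_{k,j}^{-p/2}$ then needs to cover only the bias relative to $\nabla f(\mathbf x_{k,j},\boldsymbol\theta_k)$.

Let $e_k\triangleq\frac12\mathbb E\|\mathbf x_k-\mathbf x^*\|^2$. Since $\nabla f(\mathbf x^*,\boldsymbol\theta^*)=0$, Assumption 2 gives

$$\mathrm{gap}_k\le L_{\mathcal X}e_k.\tag{5}$$

The following lemma says that a bound of the form $\phi+A\tau^{-p}$ persists through a period.

**Lemma 3.2.** *Suppose Assumptions 1–4 hold and period $k$ is admissible. Let $\phi\ge0$ and $A\ge Q_k$ satisfy*

$$\frac P{N_k}+\frac{Q_k}{3\tau^p}\le\phi+\frac A{3\tau^p}\qquad\text{for }\tau=\tau_{k,1},\dots,\tau_{k,M_k}.\tag{6}$$

*If $a_k=1$ or $e_{k-1}\le A/a_k^p$, then $e_k\le\phi+A/(a_k+M_k)^p$.*

Condition (6) always holds with $\phi=P/N_k$. Under (3), it also holds with $\phi=0$ and $A\ge3P+Q_k$. These two choices yield the general rate theorem.

**Theorem 3.3.** *Suppose Assumptions 1–4 hold and every period is admissible, with a common $P$ and with $Q_k\le\bar Q$. Put $\bar A=3P+\bar Q$. The following hold for all $k\ge1$ and $0<\lambda\le1/p$.*

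*(i) **ReSA** satisfies $\mathrm{gap}_k\le L_{\mathcal X}(P+Q_k)/N_k$.*

*(ii) **WaSA** satisfies $\mathrm{gap}_k\le L_{\mathcal X}\bar A/N_k$.*

*(iii) **WaSA** satisfies $\mathrm{gap}_k\le L_{\mathcal X}(P+Q_k')/N_k$, where $Q_1'=Q_1$ and $Q_k'=\max\{Q_k,\ \bar AN_{k-1}^{p\lambda-1}\}$ for $k\ge2$.*

Parts (i) and (ii) give the rate. Part (iii) serves to recover the limiting constants of [2]. Table 1 lists the cases.

**Table 1.** Specializations of Lemma 3.2.

| Scheme | Gradient estimator | Theorem here | Theorem in [2] |
|---|---|---|---|
| **ReSA** | unbiased | 4.2 | 4.3 |
| **WaSA** | unbiased | 4.3 | 4.4 |
| **ReSA** | SP | 5.3 | 5.3 |
| **WaSA** | SP | 5.4 | 5.4 |
| regularized **ReSA** | either | 6.1 | 6.2, 6.3 |

## 4 MULTI-PERIOD SA WITH AN UNBIASED GRADIENT ESTIMATOR

**Assumption 5.** *The estimator satisfies $\mathbb E_{k,j}G_{k,j}=\nabla f(\mathbf x_{k,j},\boldsymbol\theta_k)$ and $\mathbb E_{k,j}\|G_{k,j}-\nabla f(\mathbf x_{k,j},\boldsymbol\theta_k)\|^2\le\nu^2$.*

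**Definition 4.1.** Take $p=1$ and $\gamma_0=\tilde\gamma_0=1/\mu$, and write $C^2=2(\nu^2+C_{\mathcal X}^2)$.

Every period is then admissible with $B_k=0$ and $V_k=\nu^2+C_{\mathcal X}^2$, so that $Q_k=C^2/\mu^2$.

**Theorem 4.2 (ReSA, unbiased estimator).** *Under (1), Assumptions 1–5 and Definition 4.1, for all $k,K\ge1$,*

$$\mathrm{gap}_k\le\frac{L_{\mathcal X}(L_\Theta^2U+C^2)}{\mu^2N_k},\qquad\sum_{k=1}^KM_k=\sum_{k=1}^KN_k .$$

**Theorem 4.3 (WaSA, unbiased estimator).** *Under (1), Assumptions 1–5 and Definition 4.1, the following hold.*

*(i) For $0<\lambda<1$, $\mathrm{gap}_k\le L_{\mathcal X}(L_\Theta^2U/\mu^2+Q_k')/N_k$ for all $k$, with $Q_k'=C^2/\mu^2$ for all large $k$.*

*(ii) For $0<\lambda\le1$, $\mathrm{gap}_k\le L_{\mathcal X}(3L_\Theta^2U+C^2)/(\mu^2N_k)$ for all $k$.*

*(iii) Given $K\ge2$, every $\lambda\le1$ close enough to $1$, including $\lambda=1$, gives $\sum_{k=1}^KM_k\le N_K+K-1$.*

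For fixed $\lambda<1$ we have $M_k/N_k\to1$, so the relative saving over **ReSA** eventually vanishes. At $\lambda=1$, **WaSA** takes exactly one step per new observation, and part (ii) shows that it keeps the rate.

## 5 MULTI-PERIOD SA WITH A BIASED GRADIENT ESTIMATOR

### 5.1 Simultaneous perturbation gradient estimator

At step $(k,j)$, draw $\Delta\in\mathbb R^d$ independently of $(\mathbf x_{k,j},\boldsymbol\theta_k)$ and of the simulator's random numbers. Let $\bar F^\pm$ be the average of $s_{k,j}$ replications at $(\mathbf x_{k,j}\pm c_{k,j}\Delta,\boldsymbol\theta_k)$. The SP estimator has coordinates

$$(G_{k,j})_l=\frac{\bar F^+-\bar F^-}{2c_{k,j}\Delta_l},\qquad l=1,\dots,d .$$

Of conditions (C1)–(C3) in [2], we need only the independence just stated and the following.

**(C)** The $\Delta_l$ are i.i.d. and symmetric about zero, with $|\Delta_l|\le b_0$, $\mathbb E|\Delta_l|^{-1}\le b_1$ and $\mathbb E\Delta_l^{-2}\le\alpha$.

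**Assumption 6.** *Given $(\mathbf x_{k,j},\boldsymbol\theta_k,\Delta)$, the variance of $\bar F^+-\bar F^-$ is at most $\sigma_1^2/s_{k,j}$.*

**Assumption 7.** *The function $f(\cdot,\boldsymbol\theta_k)$ is $C^3$ near the segment joining the points $\mathbf x_{k,j}\pm c_{k,j}\Delta$. On this segment, its third partial derivatives are bounded in absolute value by $b_2$, and its gradient is bounded in norm by $C_{\mathcal X}$.*

In [2] these two bounds are written for points of $\mathcal X$, although the segment can leave $\mathcal X$. We read them as covering the segment, because bounds on $\mathcal X$ alone do not control the values that enter the estimator.

### 5.2 Rate analysis

**Definition 5.1.** Choose $0\le t\le1/2$, and take $p=2(1+t)/3$, $\gamma_0>p/\mu$ and $\tilde\gamma_0=2/\mu$. Let $c_{k,j}=c\,\tau_{k,j}^{-p/4}$ and $s_{k,j}=s\,\tau_{k,j}^t$. The positive constants $(c,s)$ equal $(\tilde c_0,\tilde s_0)$ in periods $k\ge2$ of **WaSA**, and $(c_0,s_0)$ otherwise.

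As in [2], we ignore the integrality of $s_{k,j}$ and measure simulation effort by $S_K\triangleq\sum_{k\le K}\sum_{j\le M_k}s_{k,j}$.

**Lemma 5.2.** *Suppose (1), Assumptions 1–4, 6, 7 and (C) hold, with the parameters of Definition 5.1. Each coordinate of $\mathbb E_{k,j}G_{k,j}-\nabla f(\mathbf x_{k,j},\boldsymbol\theta_k)$ is at most $Rc_{k,j}^2$ in absolute value, for instance with $R=b_1b_2(db_0)^3/6$. For any $R$ with this property, every period is admissible with*

$$B_k^2=dR^2c^4,\qquad V_k=d\alpha\Big(db_0^2C_{\mathcal X}^2+\frac{\sigma_1^2}{4c^2s}\Big).$$

Theorem 3.3 now applies. To state its conclusions with the constants of [2], define

$$T(\gamma,c,s)=\gamma^2d\Big(2C_{\mathcal X}^2+2R^2c^4+\frac{\alpha\sigma_1^2}{4c^2s}+C_{\mathcal X}^2db_0^2\alpha\Big)+\frac{\gamma dR^2c^4}{\mu},$$

$$T_1=\max\{2^p,(\mu\gamma_0-p)^{-1}\}\,T(\gamma_0,c_0,s_0),\qquad T_2=T(2/\mu,\tilde c_0,\tilde s_0).$$

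Equation (9) of [2] contains two symbols, $n$ and $R$, that its main text does not define. We read $n$ as $d$, in agreement with its formula for $T_2$, and $R$ as any bias constant as in Lemma 5.2. The statements of [2] follow under any reading of these constants, since they allow $U$ to be enlarged.

**Theorem 5.3 (ReSA, SP estimator).** *Under the hypotheses of Lemma 5.2, for all $k,K\ge1$,*

$$\mathrm{gap}_k\le\frac{L_{\mathcal X}(L_\Theta^2U/\mu^2+T_1)}{N_k},\qquad\sum_{k=1}^KM_k\le\sum_{k=1}^KN_k^{1/p}+K,\qquad S_K\le\frac{3^{t+1}s_0}{t+1}\sum_{k=1}^KN_k^{3/2}.$$

**Theorem 5.4 (WaSA, SP estimator).** *Under the hypotheses of Lemma 5.2, the following hold.*

*(i) For $0<\lambda<1/p$, there is a sequence $Q_k'$, equal to $T_2$ for all large $k$, such that $\mathrm{gap}_k\le L_{\mathcal X}(L_\Theta^2U/\mu^2+Q_k')/N_k$ for all $k$.*

*(ii) For $0<\lambda\le1/p$, $\mathrm{gap}_k\le L_{\mathcal X}(3L_\Theta^2U/\mu^2+\max\{T_1,T_2\})/N_k$ for all $k$.*

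*(iii) Given $K\ge2$, every $\lambda\le1/p$ close enough to $1/p$, including $\lambda=1/p$, gives $\sum_{k=1}^KM_k\le N_K^{1/p}+2K-1$ and*

$$S_K\le\frac{(2^{t+1}+1)\tilde s_0N_K^{3/2}+(3^{t+1}s_0-\tilde s_0)N_1^{3/2}-\tilde s_0N_2^{3/2}+(K-1)\tilde s_0}{t+1}.$$

## 6 REGULARIZED RESA WITH UNKNOWN STRONG CONVEXITY PARAMETER

The regularized scheme **r-ReSA** does not use $\mu$. It runs (2) with $G_{k,j}$ replaced by $G_{k,j}+N_k^{-1/2}\mathbf x_{k,j}$ and with

$$a_k=1,\qquad\gamma_k=p_0N_k^{1/2},\qquad M_k=\lceil N_k^{\rho/p}\rceil .$$

The values of $p$, $c_{k,j}$ and $s_{k,j}$ are those of **ReSA**. In [2], $\rho=2$, with $p_0=1$ for an unbiased estimator and $p_0>p$ for SP. The regularization term is one more bias of order $N_k^{-1/2}$, so Lemma 3.2 applies again.

**Theorem 6.1 (r-ReSA).** *Suppose (1) and Assumptions 1–4 hold, together with Assumption 5 for an unbiased estimator, or Assumptions 6, 7 and (C) for SP. For any $p_0>0$ and $\rho\ge3/2$, the following hold.*

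*(i) $\sup_kN_k\,\mathrm{gap}_k<\infty$.*

*(ii) $\sum_{k=1}^KM_k\le\sum_{k=1}^KN_k^{\rho/p}+K$. When $p=1$ and $\rho=2$, the left side equals $\sum_{k=1}^KN_k^2$.*

*(iii) For SP, $S_K\le\frac{3^{t+1}s_0}{t+1}\sum_{k=1}^KN_k^{3\rho/2}$.*

## 7 CONCLUDING REMARKS

Measured against the true optimum, multi-period SA is a single biased SA run whose clock is occasionally set back. The schedules of [2] keep the bias within what the usual induction tolerates, and setting the clock back costs nothing in that induction. The proof uses strong convexity only at $\boldsymbol\theta^*$, so the estimated problems need not be convex. It does use the gradient bound in Assumption 4, and we do not treat unbounded feasible sets.

## SUPPLEMENTARY MATERIAL

Section A contains the whole convergence argument. Sections B–D check admissibility, compare constants and count steps.

### A Proofs for Section 3

**Proof of Lemma 3.2.** Drop the subscript $k$ from $\gamma,\delta,B,V,Q$. Put $g=\mu\gamma\ge p\ge2/3$ and $\kappa=3g/2\ge1$. Let $E_j=\frac12\mathbb E\|\mathbf x_{k,j}-\mathbf x^*\|^2$. We show by induction that

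$$E_j\le\phi+A\tau_{k,j}^{-p},\qquad j=1,\dots,M_k+1.\tag{7}$$

The case $j=M_k+1$ is the lemma.

*Small clock values.* Let $\mathbf x\in\mathcal X$ and $\mathbf z=\mathbf x-\mathbf x^*$. Strong convexity and $\nabla f(\mathbf x^*,\boldsymbol\theta^*)=0$ give

$$\mu\|\mathbf z\|^2\le\nabla f(\mathbf x,\boldsymbol\theta^*)^\top\mathbf z\le C_{\mathcal X}\|\mathbf z\|.\tag{8}$$

Since $A\ge Q\ge2gC_{\mathcal X}^2/\mu^2$, it follows that $E_j\le C_{\mathcal X}^2/(2\mu^2)\le A/(4g)$. So (7) holds whenever $\tau_{k,j}\le4g$. This gives the case $j=1$ when $a_k=1$. Otherwise that case follows from the hypothesis on $e_{k-1}$.

*One step.* Let $j\le M_k$, $\tau=\tau_{k,j}$, $\mathbf z=\mathbf x_{k,j}-\mathbf x^*$, $r=\|\mathbf z\|$ and $\beta=B\tau^{-p/2}$. Young's inequality gives $\delta r\le\frac{\mu r^2}6+\frac{3\delta^2}{2\mu}$ and $\beta r\le\frac{\mu r^2}{12}+\frac{3\beta^2}\mu$. Hence, by (4) and (8),

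$$(\mathbb E_{k,j}G_{k,j})^\top\mathbf z\ \ge\ \mu r^2-\delta r-\beta r\ \ge\ \frac{3\mu r^2}4-\frac{3\delta^2}{2\mu}-\frac{3\beta^2}\mu .$$

Projection does not increase the distance to $\mathbf x^*$, so

$$
\begin{aligned}
E_{j+1}&\le E_j-\frac\gamma\tau\,\mathbb E[G_{k,j}^\top\mathbf z]+\frac{\gamma^2V}{2\tau^{1+p}}\\
&\le\Big(1-\frac\kappa\tau\Big)E_j+\frac\kappa\tau\Big[\frac P{N_k}+\Big(\frac{2B^2}{\mu^2}+\frac{\gamma V}{3\mu}\Big)\frac1{\tau^p}\Big]\\
&\le\Big(1-\frac\kappa\tau\Big)E_j+\frac\kappa\tau\Big[\phi+\frac A{3\tau^p}\Big].
\end{aligned}
$$

The last line uses $2B^2/\mu^2+\gamma V/(3\mu)\le Q/3$ and (6).

*Induction.* Assume (7) for $j$. If $\tau<\kappa$, then $\tau+1<2\kappa\le4g$, so (7) is already known for $j+1$. If $\tau\ge\kappa$, the coefficient of $E_j$ is nonnegative, and substitution gives

$$E_{j+1}\le\phi+\frac A{\tau^p}\Big(1-\frac g\tau\Big)\le\phi+\frac A{(\tau+1)^p},$$

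because $1-g/\tau\le1-p/\tau\le(1+1/\tau)^{-p}$. ∎

**Proof of Theorem 3.3.** By (5), it suffices to bound $e_k$. Recall that $(a_k+M_k)^p\ge N_k$.

(i) Apply Lemma 3.2 with $(\phi,A)=(P/N_k,Q_k)$. This also settles $k=1$ in (ii) and (iii).

(ii) Let $k\ge2$ and suppose $e_{k-1}\le\bar A/N_{k-1}$. By (3), we have $e_{k-1}\le\bar A/a_k^p$, and (6) holds with $(\phi,A)=(0,\bar A)$. The lemma gives $e_k\le\bar A/N_k$.

(iii) By the proof of (ii), $e_{k-1}\le\bar A/N_{k-1}\le Q_k'/a_k^p$. Apply the lemma with $(\phi,A)=(P/N_k,Q_k')$. ∎

### B Proofs for Section 4

**Proof of Theorems 4.2 and 4.3.** The error bounds are Theorem 3.3 with $Q_k=\bar Q=C^2/\mu^2$. For $\lambda<1$ we have $N_{k-1}^{\lambda-1}\to0$, so eventually $Q_k'=C^2/\mu^2$.

For **ReSA**, $M_k=N_k$. For **WaSA**, take $\lambda$ so close to $1$ that $N_k-N_k^\lambda\le1$ for all $k<K$. Then $M_1=N_1$ and $M_k\le N_k-N_{k-1}+1$ for $2\le k\le K$, and the sum telescopes. ∎

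### C Proofs for Section 5

**Proof of Lemma 5.2.** Write $\mathbf x=\mathbf x_{k,j}$, $h=c_{k,j}$ and

$$D=\frac{f(\mathbf x+h\Delta,\boldsymbol\theta_k)-f(\mathbf x-h\Delta,\boldsymbol\theta_k)}{2h}.$$

Then $(G_{k,j})_l=(D+\xi)/\Delta_l$. Given $(\mathbf x,\boldsymbol\theta_k,\Delta)$, the noise $\xi$ has mean zero and variance at most

$$\frac{\sigma_1^2}{4h^2s_{k,j}}=\frac{\sigma_1^2}{4c^2s}\,\tau_{k,j}^{1-p}.$$

By Taylor's theorem, $D=\nabla f(\mathbf x,\boldsymbol\theta_k)^\top\Delta+\eta$ with $|\eta|\le b_2(db_0)^3h^2/6$. By (C), $\mathbb E[\Delta_i/\Delta_l]=0$ for $i\ne l$. The $l$th coordinate of the bias is therefore $\mathbb E_{k,j}[\eta/\Delta_l]$, which is at most $b_1b_2(db_0)^3h^2/6$ in absolute value. Since $h^2=c^2\tau_{k,j}^{-p/2}$, any valid $R$ gives the stated $B_k$.

By the mean value theorem, $D^2\le C_{\mathcal X}^2\|\Delta\|^2\le db_0^2C_{\mathcal X}^2$. Thus

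$$\mathbb E_{k,j}\|G_{k,j}\|^2\le d\alpha\Big(db_0^2C_{\mathcal X}^2+\frac{\sigma_1^2}{4c^2s}\tau_{k,j}^{1-p}\Big)\le V_k\tau_{k,j}^{1-p}.$$

Finally, $V_k\ge C_{\mathcal X}^2$ because $\alpha b_0^2\ge1$, and $\mu\gamma_k\ge p$ by Definition 5.1. ∎

**Proof of Theorems 5.3 and 5.4.** *Constants.* With $g=\mu\gamma_k$, the definitions give

$$\mu^2Q_k=2gV_k+6B_k^2,\qquad\mu^2T(\gamma_k,c,s)\ge g^2V_k+g(2g+1)B_k^2 .$$

Hence $Q_k\le m\,T(\gamma_k,c,s)$ whenever $mg\ge2$ and $mg(2g+1)\ge6$.

In periods $k\ge2$ of **WaSA**, $g=2$ and $m=1$ qualifies, so $Q_k\le T_2$. In all other periods take $m=\max\{2^p,(g-p)^{-1}\}$. Then $mg\ge1+mp\ge1+\frac23\,2^{2/3}>2$, which gives both inequalities if $g\ge1$. If $g<1$, then $m>3$, so $mg\ge1+mp>3$, while $2g+1>2$. In either case $Q_k\le T_1$.

The error bounds now follow from Theorem 3.3, with $\bar Q=T_1$ for **ReSA** and $\bar Q=\max\{T_1,T_2\}$ for **WaSA**. In Theorem 5.4(i), take $Q_1'=T_1$ and $Q_k'=\max\{T_2,\bar AN_{k-1}^{p\lambda-1}\}$ for $k\ge2$.

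*Costs.* Put $q=t+1$ and $u_k=N_k^{1/p}$, so that $u_k^q=N_k^{3/2}$ and $u_{k+1}\ge u_k+1$. Comparison with an integral gives

$$\sum_{j=1}^{M_k}s_{k,j}\le\frac sq\big[(a_k+M_k)^q-a_k^q\big].\tag{9}$$

For **ReSA**, and for period 1 of **WaSA**, we have $M_k\le u_k+1$ and $a_k+M_k\le3u_k$. This proves the cost bounds of Theorem 5.3.

For **WaSA**, take $\lambda$ so close to $1/p$ that $a_k\ge u_{k-1}-1$ and $a_k^q\ge u_{k-1}^q-1$ for $2\le k\le K$. Then $M_k\le u_k-u_{k-1}+2$ for these $k$, so $\sum_{k\le K}M_k\le u_K+2K-1$.

Also $a_k+M_k\le u_k+1$, which is at most $u_{k+1}$ for $k<K$ and at most $2u_K$ for $k=K$. The brackets in (9), summed over $2\le k\le K$, are therefore at most

$$\sum_{k=3}^Ku_k^q+2^qu_K^q-\sum_{k=1}^{K-1}u_k^q+K-1=(2^q+1)u_K^q-u_1^q-u_2^q+K-1 .$$

Multiply by $\tilde s_0/q$ and add the first period's bound $3^qs_0u_1^q/q$. ∎

### D Proof for Section 6

**Proof of Theorem 6.1.** Let $H=\max_{\mathbf x\in\mathcal X}\|\mathbf x\|$. Let $B,V$ be the **ReSA** constants from Section 4 or Lemma 5.2, which do not depend on the gain. The regularized direction satisfies (4) with

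$$\delta_k=L_\Theta\|\boldsymbol\theta_k-\boldsymbol\theta^*\|+HN_k^{-1/2},\qquad P=\frac{2(L_\Theta^2U+H^2)}{\mu^2},\qquad B_k=B,\qquad V_k=2V+2H^2 .$$

Since $\gamma_k=p_0N_k^{1/2}\to\infty$, all but finitely many periods are admissible, with $Q_k=O(N_k^{1/2})$. For these periods, Lemma 3.2 with $(\phi,A)=(P/N_k,Q_k)$ gives

$$e_k\le P/N_k+Q_k/N_k^\rho=O(N_k^{-1}).$$

The finitely many remaining $e_k$ are finite because $\mathcal X$ is bounded, so (5) proves (i). Part (ii) follows from the definition of $M_k$. Part (iii) follows from (9) and $1+M_k\le3N_k^{\rho/p}$. ∎
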